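# Ordered Targeted Testing: Recovering the True PAG from Any Markov DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid methods for causal discovery with latent variables fit a directed acyclic graph (DAG) by a score and then correct it by conditional independence tests. Ramsey, Andrews and Spirtes argue that their method, FCIT, returns the correct partial ancestral graph (PAG) in the oracle setting. They do not bound the number of tests.

We prove a stronger guarantee for a new procedure, *Ordered Targeted Testing* (OTT). From any DAG that is Markov to the distribution, OTT recovers the true PAG with at most $m(1+w/2)2^w$ tests when there is no selection bias. Here $m$ is the number of edges, and $w$ is the largest degree in the moral graph of a subgraph induced by a parent set. Selection bias costs a further factor of at most $2^c$, where $c$ is the largest number of common children of an adjacent pair. For *every* input DAG, both bounds are within a fixed power of the number of tests that any algorithm needs.

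We also show that the true PAG can always be reached from the DAG by single-edge deletions through legal, Markov PAGs. Finally, we settle the conjecture that GFCI can omit its Possible-D-SEP step. It is false as formulated, and true if conditioning sets are drawn from the initial adjacencies.

## 1 Introduction

When common causes go unmeasured or samples are selected, the conditional independence (CI) relations of a causal system need not be those of a DAG over the measured variables. The FCI algorithm [16, 18] handles this by learning a PAG, but it may try very many conditioning sets for one pair of variables. Each trial is another chance to delete a true edge. GFCI [10] reduces the search by starting from the output of a score-based DAG learner.

Ramsey, Andrews and Spirtes [12] take this approach further. Their algorithm FCIT proposes conditioning sets by blocking paths in the current PAG. Its main guarantee, supported by proof sketches, is that the oracle output is Markov, edge-minimal and correctly oriented. Three questions remain.

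1. FCIT enumerates subsets of common adjacents and of vertices supplied by pre-discriminating paths. How many tests does the correction of a given DAG actually require?
2. FCIT undoes any deletion that yields an illegal PAG. Does a route to the true PAG by legal single deletions always exist?
3. Can GFCI omit its Possible-D-SEP step, as conjectured in [12]?

Earlier bounds on the number of tests depend on the unknown graph and make no use of an initial DAG. FCI+ [4] uses $n^{O(\Delta)}$ tests on $n$ variables of maximum degree $\Delta$. L-MARVEL [1], the closest such method to ours, removes variables one at a time. It uses $O(n^2+nk^22^k)$ tests, where $k$ bounds the size of the union of a vertex's parents, undirected neighbors, district and district parents. Recent work treats the causally sufficient case [5] and wider classes of mixed graphs [9].

The second question is a case of Meek's conjecture for maximal ancestral graphs. Chickering [3] proved the conjecture for pairs of DAGs. Zhang and Spirtes [20] treated Markov equivalent pairs without undirected edges and raised the extension, which Hu and Evans [6] use as an assumption.

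We answer all three questions. OTT inserts the variables in a topological order of the initial DAG. For each edge it enumerates subsets of one small set read from that DAG. The PAG already learned on the earlier variables determines the rest of the conditioning set. The cost is therefore exponential in a quantity that can be far below the degree or in-degree.

For example, let the DAG be a directed path together with one common child of all its vertices. OTT uses $O(n)$ tests, whatever latent and selection variables are present. If this DAG is the true graph, the two bounds above are at least exponential in $n$, and GFCI tries at least $2^{n-2}$ sets for each edge at the common child.

Section 2 fixes notation and Section 3 describes OTT. Section 4 states its guarantees, and Section 5 treats legality. The longer proofs are in the appendices.

**Contributions.**

- A proof that OTT returns the true PAG from any Markov DAG, optimal or not, with an explicit number of tests.
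- Lower bounds for every input DAG, which determine the cost of correcting it up to a polynomial, with and without selection bias.
- A proof that a chain of legal, Markov PAGs leads from the DAG to the true PAG, one deletion at a time.
- A six-variable counterexample to the Possible-D-SEP conjecture, and a proof of a corrected version.

## 2 Graphical Preliminaries

A *mixed graph* has at most one edge per pair of vertices, of the form $u\to v$, $u\leftrightarrow v$ or $u-v$. We write $u\mathbin{*\!\!\to}v$ for an edge *into* $v$, that is, one with an arrowhead at $v$. A vertex is *pointed* if some edge is into it. The ends of a bidirected edge are *spouses*.

A vertex $u$ is *anterior* to $v$ if $u=v$, or if some path from $u$ to $v$ has, on each edge, a tail at the end nearer $u$. Let $\operatorname{Ant}(X)$ be the set of vertices anterior to a member of $X$, and put
$$\operatorname{Post}(Y)=\{v:\operatorname{Ant}(v)\cap Y\neq\emptyset\}.$$
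A set $\Omega$ is *anterior* if $\operatorname{Ant}(\Omega)=\Omega$. The complement of $\operatorname{Post}(Y)$ is always anterior.

A mixed graph is *ancestral* if $u\mathbin{*\!\!\to}v$ implies $v\notin\operatorname{Ant}(u)$, and no end of an undirected edge is pointed. In such a graph, an edge between $u$ and $v$ has a tail at $u$ exactly when $u\in\operatorname{Ant}(v)$. An anterior path from a pointed vertex is directed. Distinct vertices that are anterior to each other are joined by an undirected path, so neither is pointed.

An interior vertex of a path is a *collider* if both its edges on the path are into it. A *collider path* has only colliders in its interior; a single edge qualifies. We write $\operatorname{Mb}_G(v)$ for the set of vertices joined to $v$ by a collider path. An *inducing path* between $u$ and $v$ is a collider path inside $\operatorname{Ant}(u,v)$. A three-vertex path is *unshielded* if its ends are nonadjacent. A path $\langle\theta,q_1,\dots,q_k,s,\gamma\rangle$ with $k\ge1$ is *discriminating* for $s$ if $\theta$ and $\gamma$ are nonadjacent and each $q_i$ is both a collider on it and a parent of $\gamma$.

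A path is *open* given $Z$ if its interior noncolliders lie outside $Z$ and its colliders lie in $\operatorname{Ant}(Z)$. We write $X\perp Y\mid Z$ if no path from $X$ to $Y$ is open given $Z$, and $I(G)$ for the set of these statements. Adding an edge cannot enlarge $I(G)$. If $I(G)\subseteq I(K)$, then $G$ is an *I-map* of $K$. If equality holds, the graphs are *Markov equivalent*.

An ancestral graph is *maximal*, or a MAG, if every nonadjacent pair is separated by some set. Its *PAG* has the same skeleton, shows the marks common to all equivalent MAGs, and has circles elsewhere. A graph is a *legal* PAG if it is the PAG of some MAG.

We use the following published facts.

- **(F1)** [13, Theorem 3.18] In an ancestral graph, $X\perp Y\mid Z$ holds exactly when $Z$ separates $X$ from $Y$ in the *augmented graph* on $\Omega=\operatorname{Ant}(X\cup Y\cup Z)$. This undirected graph joins two vertices when a collider path inside $\Omega$ joins them.
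- **(F2)** [13, §4.2] An ancestral graph is maximal exactly when no inducing path joins two nonadjacent vertices.
- **(F3)** [13, §4.2] A MAG $K$ has a *marginal* MAG $K[Q]$ on each vertex subset $Q$. Its separation statements and anterior relation are those of $K$ restricted to $Q$. In particular, edges of $K$ within $Q$ persist with their marks, and marginals compose.
- **(F4)** [17] Two MAGs are equivalent exactly when they have the same skeleton, have the same unshielded colliders, and agree on whether $s$ is a collider on every path that is discriminating for $s$ in both.
- **(F5)** [18] From the skeleton of a MAG and one separating set for each nonadjacent pair, Zhang's rules R0–R10 produce its PAG.
- **(F6)** [14] Separation satisfies symmetry, decomposition, weak union and contraction.

**Key assumptions.**

- **Oracle tests.** There is a true MAG $M$ on the measured variables $V$, and tests report separation in $M$. This is the population setting under Causal Markov and Faithfulness. "No selection bias" means that $M$ has no undirected edge.
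- **Markov initialization.** We are given a DAG $D$ with $I(D)\subseteq I(M)$. We do not assume that $D$ is minimal or score-optimal.

The notation $\operatorname{Pa}(z)$ always refers to parents in $D$. Fix a topological order $<$ of $D$, and put $V_z=\{v:v\le z\}$ and $V_z^-=V_z\setminus\{z\}$.

## 3 The OTT Algorithm

For each edge $x\to z$ of $D$, define the following sets using $D$ alone:
$$
\begin{aligned}
N(x,z)&=\{v\in \operatorname{Pa}(z)\setminus\{x\}: v \text{ is adjacent to } x \text{ or shares with } x \text{ a child in } \operatorname{Pa}(z)\},\\
C(x,z)&=\{t: x\to t\leftarrow z\}.
\end{aligned}
$$
Let $w_{xz}=|N(x,z)|$ and $c_{xz}=|C(x,z)|$. Let $w$ and $c$ be their maxima over the $m$ edges of $D$.

When $z$ is inserted, the algorithm holds a PAG $H$ on $V_z^-$. For $F\subseteq N(x,z)$, let $R(F)$ be the smallest set that contains $F$ and obeys this rule:

> If $r\in R(F)$, $p\notin N(x,z)\cup\{x\}$, and $H$ has an edge between $r$ and $p$ with no arrowhead at $r$, then $p\in R(F)$.

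The corresponding candidate separator is
$$S(x,z,F)=\operatorname{Pa}(z)\setminus\bigl(R(F)\cup\{x\}\bigr).$$

**Algorithm 1 (OTT).** Start with the empty graph $H$. For each $z$ in increasing order, do the following.

1. Compute and store $S(x,z,F)$ for all $x\in\operatorname{Pa}(z)$ and $F\subseteq N(x,z)$.
2. Let $E$ be the skeleton of $H$ with $z$ joined to $\operatorname{Pa}(z)$. Record $\operatorname{Pa}(z)$ as the separator of $z$ and each earlier nonparent.
3. Run the tests below, skipping pairs that are nonadjacent in $E$. When a test finds independence, delete the edge and record the separator.
   - **(T1)** $x\perp z\mid S(x,z,F)$, for each $x$ and $F$ from step 1.
   - **(T2)** $x\perp y\mid S(x,z,F)\cup\{z\}$, for the same $x$ and $F$ and each $y\in F$.
   - **(T3)** Only if selection bias is allowed: $x\perp y\mid S(x,y,F)\cup T$, for each edge $x\to y$ of $D$, each $F\subseteq N(x,y)$, and each $T$ with $z\in T\subseteq C(x,y)\cap V_z$.
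4. Orient $E$ by R0–R10. If the result is a legal PAG, call it $H$. Otherwise undo step 3, take a MAG represented by the old $H$, attach $z$ as a child of $\operatorname{Pa}(z)$, and let $H$ be the PAG of that graph.

Return $H$.

The sets $S(x,y,F)$ in (T3) are those stored when $y$ was inserted. The fallback in step 4 matters only when the key assumptions fail.

## 4 Theoretical Guarantees

We first settle the question about GFCI and then analyze OTT.

### 4.1 Correctness of GFCI without Possible-D-SEP

The Star-FCI template of [12] covers GFCI, BOSS-FCI and GRaSP-FCI, with the Possible-D-SEP step omitted. It visits the edges in an unspecified order. For each edge it tests all subsets of the *current* adjacents of either endpoint.

**Theorem 1 (Possible-D-SEP).**

(a) *If $x<y$ are nonadjacent in $M$, then some set of vertices adjacent to $y$ in $D$ separates them. Hence, if conditioning sets are drawn from the initial adjacencies, the adjacency phase finds the true skeleton and Possible-D-SEP is redundant.*

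(b) *With current adjacencies, Star-FCI can retain a false edge. This happens for some edge order on six variables without selection bias, even when $D$ has the fewest edges among all DAG I-maps of $M$.*

*Proof of (a).* Let $A=\operatorname{Ant}_M(x,y)$, and let $S$ be the set of vertices joined to $y$ by a collider path inside $A$. By (F2), $x\notin S$. By (F1), $x\perp y\mid S$.

Take $s\in S$, and let $t$ be the later of $s$ and $y$. Then $x,y\in V_t$, so $A\subseteq\operatorname{Ant}_M(V_t)$. By (F1), the set $V_t\setminus\{s,y\}$ does not separate $s$ and $y$ in $M$. It therefore does not separate them in $D$, so they are adjacent in $D$. ∎

Part (b) is proved in Appendix E.

### 4.2 Correctness of OTT

**Theorem 2 (Coverage).** *Suppose that, for every $v\le z$, the graph $H$ used when inserting $v$ is the PAG of $M[V_v^-]$. Consider a pair that is adjacent after step 2 for $z$ but nonadjacent in $M[V_z]$. Then one of the statements listed for this pair in (T1)–(T3) holds in $M$. Without selection bias, (T1) and (T2) suffice.*

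*Intuition.* To separate the pair, one leaves out certain colliders together with their descendants. The relevant colliders, and all vertices other than $x$ with edges into them in the earlier marginal, lie in $N(x,z)$. Once the right subset of $N(x,z)$ is chosen, the invariant arrowheads of $H$ identify the remaining descendants exactly. Appendix B gives the proof.

**Theorem 3 (Correctness and cost).** *OTT returns the PAG of $M$. Without selection bias it uses at most*
$$q_0(D)=\sum_{x\to z}\Bigl(1+\frac{w_{xz}}2\Bigr)2^{w_{xz}}$$
*tests, each confined to the variables of one family $\operatorname{Pa}(z)\cup\{z\}$. With selection bias it uses at most*
$$q_1(D)=\sum_{x\to z}\Bigl(2^{c_{xz}}+\frac{w_{xz}}2\Bigr)2^{w_{xz}}.$$

*Proof.* We show by induction that $H$ is the PAG of $M[V_z]$ after $z$ is inserted. After step 2, $E$ contains the skeleton of $M[V_z]$, by (F3) and the I-map property. Step 3 deletes only pairs that are separated within $V_z$. By Theorem 2 it deletes all of them. Every recorded separator is valid, so (F5) gives the PAG of $M[V_z]$.

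An edge $x\to z$ accounts for at most $\sum_F(1+|F|)=(1+w_{xz}/2)2^{w_{xz}}$ tests of types (T1) and (T2). In (T3), each nonempty $T\subseteq C(x,y)$ is used only when its last vertex is inserted. This adds at most $(2^{c_{xy}}-1)2^{w_{xy}}$ tests for the edge $x\to y$. ∎

The proof needs correct answers only to the queries of the oracle run. Thus, for a fixed I-map $D$, if each test errs with probability at most $\varepsilon$, OTT fails with probability at most $q_0(D)\varepsilon$ or $q_1(D)\varepsilon$, respectively.

### 4.3 Optimality of the Number of Tests

Consider deterministic adaptive algorithms that know $D$, ask queries $u\perp v\mid Z$, and must output the PAG of $M$. Let $Q_1(D)$ be the least possible worst-case number of queries, over all MAGs $M$ of which $D$ is an I-map. Define $Q_0(D)$ in the same way over MAGs without undirected edges.

**Theorem 4 (Lower bounds).** *For every DAG $D$ with at least one edge,*
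$$Q_0(D)\ge\max\{m,\,5^{w/3}\},\qquad Q_1(D)\ge\max\{m,\,5^{w/3},\,2^c\}.$$
*The cost can remain exponential when $D$ is promised to be a sparsest DAG I-map. Under that promise, for every $k\ge2$:*

(a) *some $D$ with $w=k$ requires $2^k-1$ queries without selection bias;*

(b) *some $D$ with $w=1$ and $c=k$ requires $2^k-k-1$ queries with selection bias, although $q_0(D)=6k+1$.*

*Intuition.* Each vertex of $N(x,z)$ may be a noncollider that must be conditioned on, or a collider that must be left out. One query checks only one pattern of choices. Under selection bias, the common children offer the same freedom. Appendix C gives the proof.

### 4.4 Summary Corollary

**Corollary 5.** *From any DAG I-map $D$, OTT returns a PAG that is Markov to the distribution, has sound and complete orientations, and has the fewest edges among all Markov PAGs. It uses $O(Q_0(D)^{2.3})$ tests without selection bias and $O(Q_1(D)^{3.3})$ tests with it. For $m\ge2$,*
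$$\log Q_0(D)=\Theta(w+\log m),\qquad \log Q_1(D)=\Theta(w+c+\log m).$$
*All implied constants are absolute.*

*Proof.* Every MAG I-map of $M$ contains the skeleton of $M$, so the first sentence follows from Theorem 3. Also $q_0\le m(1+w/2)2^w$ and $q_1\le 2^cq_0$. Combine these bounds with Theorem 4 and $3/\log_25<1.3$. ∎

## 5 Well-formedness of PAGs

By step 4, OTT holds a legal PAG after every insertion, whatever the tests report. In the oracle setting, define the *working graph* $M_z$ by starting from $M[V_z]$ and attaching the later vertices in order, each as a child of its parents in $D$. The first working graph is $D$ and the last is $M$.

One insertion may delete many edges. These deletions can always be made one at a time.

**Theorem 6 (Legal deletion chains).** *Let $D$ be a DAG I-map of a MAG $M$, and suppose $D$ has $\ell$ more edges than $M$. There are MAGs $G_0=D,G_1,\dots,G_\ell$, each with exactly one adjacency fewer than its predecessor, such that*
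$$I(G_0)\subsetneq I(G_1)\subsetneq\dots\subsetneq I(G_\ell)=I(M).$$
*The chain can be chosen to visit the equivalence class of every working graph.*

*If $M$ has no undirected edges, then $M$ can be transformed into $D$ through MAGs by single edge additions and single mark changes that preserve Markov equivalence.*

The last assertion is Meek's conjecture for these MAGs in the case where the I-map is a DAG, without a bound on the number of mark changes. Appendix D gives a constructive proof.

## 6 Discussion and Conclusion

The number of tests needed to correct a Markov DAG can be read from that DAG, up to a polynomial. Polynomially many tests suffice exactly when $w=O(\log n)$ under latent confounding, and exactly when $w+c=O(\log n)$ when selection bias is also allowed.

These bounds count CI tests only and exclude the cost of finding $D$. We have not evaluated OTT on data. Theorem 6 shows that a legal route exists and that OTT's working graphs lie on one. It does not show that every greedy deletion order, such as FCIT's, reaches the true PAG. Finally, Theorem 4(a) shows that the base 2 in $2^w$ cannot be lowered in general, but a gap between $5^{w/3}$ and $2^w$ remains for individual DAGs.

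## Appendix A. Graphical Lemmas

The first lemma collects standard consequences of the theory in [13, 15].

**Lemma A1.** *Parts (a)–(c) hold in any ancestral graph, and parts (d)–(f) in any MAG $K$ with vertex set $P$.*

(a) *A walk between distinct vertices, all of whose interior occurrences are colliders, contains a collider path between those vertices. If the walk is into an endpoint, so is the path.*

(b) *If $y$ is pointed and $y\notin\operatorname{Ant}(x)$, then $y$ is anterior to no other vertex of $\operatorname{Ant}(x,y)$. Thus every edge between $y$ and that set is into $y$.*

(c) *Let $\langle u,q_1,\dots,q_k,v\rangle$ be an inducing path with $k\ge1$. Then $k\ge2$, $q_1\in\operatorname{Ant}(v)$, and neither endpoint is anterior to another vertex of the path. In particular, all its edges are bidirected.*

(d) *Let $\Omega$ be anterior and $x,y\in\Omega$. If $S\subseteq\Omega\setminus\{x,y\}$ contains every vertex joined to $y$ by a collider path inside $\Omega$, then $x\perp y\mid S$.*

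(e) *If $t$ is unpointed, then so is every vertex of $\operatorname{Ant}(t)$, and $t$ is unpointed in every marginal containing it.*

(f) *Let $u,v\ne z$ be nonadjacent in $K$. They are adjacent in $K[P\setminus\{z\}]$ exactly when each is joined to $z$ by a collider path of $K$ inside $\operatorname{Ant}(u,v)$.*

*Proof.* (a) Start at the last occurrence of the first endpoint, stop at the next occurrence of the other, and cut out the remaining loops. Every former interior occurrence had arrowheads on both sides, so the required arrowheads survive.

(b) Suppose $y$ is anterior to $p\ne y$. Then $p\notin\operatorname{Ant}(x)$. Also $p\notin\operatorname{Ant}(y)$, because $y$ is pointed.

(c) The arrowhead at $q_1$ gives $q_1\in\operatorname{Ant}(v)\setminus\operatorname{Ant}(u)$. Likewise $q_k\in\operatorname{Ant}(u)\setminus\operatorname{Ant}(v)$. Hence $k\ge2$, and neither endpoint is anterior to the other. If $u\in\operatorname{Ant}(q_i)$, then $q_i\notin\operatorname{Ant}(v)$, so $q_i\in\operatorname{Ant}(u)$. This is impossible because $q_i$ is pointed. The same argument applies to $v$.

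(d) In the augmented graph of (F1), every neighbor of $y$ lies in $S$.

(e) Let $U$ be the set reached from $t$ along undirected edges, including $t$. No vertex of $U$ is pointed, so $\operatorname{Ant}(t)=U$. If $t\notin\operatorname{Ant}(p)$, then no vertex of $U$ belongs to $\operatorname{Ant}(p)$ or is adjacent to it. So $t\perp p\mid\emptyset$ by (F1). Therefore $t$ is anterior to all its adjacents in any marginal.

(f) Put $A=\operatorname{Ant}(u,v)$. If the two paths exist, then $u-z-v$ occurs in every augmented graph relevant to $u$ and $v$, so every separator contains $z$. Conversely, suppose $A\setminus\{u,v,z\}$ is not a separator. By (F2), $u$ and $v$ are not joined in the augmented graph on $A$. That graph must therefore contain $u-z-v$. ∎

The next lemma uses the familiar link between collider paths and Markov boundaries [11]; compare the parametrizing sets of [7].

**Lemma A2 (Families).** *Let $s$ be the latest vertex, in the order $<$, of a collider path in $M[V_z]$. Then all other vertices of the path lie in $\operatorname{Pa}(s)$.*

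*Proof.* Let $u$ be another vertex of the path. The subpath from $u$ to $s$ is open given $V_s\setminus\{u,s\}$. This set therefore separates the pair in neither $M$ nor $D$, so $u\in\operatorname{Pa}(s)$. ∎

For a MAG $G$, let $G+z_B$ be the graph obtained by adding a vertex $z$ and edges $b\to z$ for $b\in B$. It is ancestral, and it is maximal by (F2) and Lemma A1(c).

**Lemma A3 (Attaching a sink).** *Let $K$ be a MAG on $P$ and $G$ a MAG on $P\setminus\{z\}$. If $I(G)\subseteq I(K)$ and $\operatorname{Mb}_K(z)\subseteq B\subseteq P\setminus\{z\}$, then $I(G+z_B)\subseteq I(K)$. In particular, attaching $z$ with the same parents to two equivalent MAGs gives equivalent MAGs.*

*Proof.* Suppose $p\perp q\mid Z$ in $G+z_B$. If the statement does not involve $z$, it holds in $G$ and hence in $K$.

Otherwise, $\Omega=\operatorname{Ant}(\{p,q\}\cup Z)$ contains $B\cup\{z\}$. By (F1), split $\Omega\setminus Z$ into parts $U,U'$ with no augmented edge between them and with $p,q$ in different parts. The set $B\cup\{z\}$ is a clique of the augmented graph, so we may assume it misses $U'$.

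By (F1), $U\setminus\{z\}\perp U'\mid Z\setminus\{z\}$ holds in $G$, hence in $K$. Also $z\perp U'\mid (U\cup Z)\setminus\{z\}$ holds in $K$, because the conditioning set contains $\operatorname{Mb}_K(z)$. Contraction gives $U\cup\{z\}\perp U'\mid Z\setminus\{z\}$. Weak union, if $z\in Z$, and decomposition give $p\perp q\mid Z$. ∎

## Appendix B. Proof of Coverage

### B.1 Recovering descendants from a PAG

The following lemma is in the spirit of IDA [8], which extracts global information from a choice of orientations near one vertex.

**Lemma B1.** *Let $G$ be a MAG with PAG $H$, and let $Y$ be a set of pointed vertices. Suppose $W$ contains $Y$ and every vertex with an edge into $Y$. Then $\operatorname{Post}(Y)$ is the smallest set $R$ that contains $\operatorname{Post}(Y)\cap W$ and obeys this rule: if $r\in R$, $p\notin W$, and an edge of $H$ between them has no arrowhead at $r$, then $p\in R$.*

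*Proof.* Every vertex of $\operatorname{Post}(Y)$ lies on a directed path from $Y$. Each successive vertex of such a path either lies in $W$ or is added by the rule. So $\operatorname{Post}(Y)\subseteq R$.

For the converse, let $r\in\operatorname{Post}(Y)$ be adjacent to $p\notin\operatorname{Post}(Y)\cup W$. It suffices to show that this edge is into $r$ in every MAG equivalent to $G$.

In $G$, every edge between $p$ and $\operatorname{Post}(Y)$ is into the latter set. Since $p\notin W$, the vertex $p$ is adjacent to no member of $Y$. Take a shortest directed path $r_0\to\dots\to r_k=r$ from $Y$. All its consecutive triples are unshielded. Let $i\ge1$ be the first index with $r_i$ adjacent to $p$. Then $\langle r_{i-1},r_i,p\rangle$ is an unshielded collider.

By (F4), every equivalent MAG has this collider and has noncolliders along the path. These force $r_i\to\dots\to r_k$, since a pointed vertex meets no undirected edge. A tail at $r$ on the edge to $p$ would then make $r_i$ anterior to $p$. This contradicts $p\mathbin{*\!\!\to}r_i$. ∎

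Fix an edge $x\to z$ of $D$. Call a vertex $f\in V_z^-\setminus\{x\}$ *anchored for $x\to z$* if both of the following hold:

1. $M[V_z]$ has a collider path from $z$ that ends into $f$.
2. $M[V_z^-]$ has a collider path from $x$ that ends into $f$ and lies inside $\operatorname{Pa}(z)$.

By Lemma A2 and (F3), **every interior vertex of a collider path between $x$ and $z$ in $M[V_z]$ is anchored.**

**Lemma B2.** *Let $Y$ be a set of vertices anchored for $x\to z$, with $x\notin\operatorname{Post}(Y)$. Put $F=\operatorname{Post}(Y)\cap N(x,z)$. If $H$ is the PAG of $M[V_z^-]$, then $Y\subseteq F$ and*
$$S(x,z,F)=\operatorname{Pa}(z)\setminus(\operatorname{Post}(Y)\cup\{x\}).$$

*Proof.* Suppose a collider path of $M[V_z^-]$ inside $\operatorname{Pa}(z)$ joins $x$ to $p$. By Lemma A2, either $x$ and $p$ are adjacent in $D$, or they have a common child on the path. Thus $p\in N(x,z)$. In particular, $Y\subseteq N(x,z)$.

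Now let $p\mathbin{*\!\!\to}f$ be an edge of $M[V_z^-]$ with $f\in Y$ and $p\ne x$. We claim that a collider path of $M[V_z]$ joins $p$ to $z$. If the edge is present in $M[V_z]$, append it to the path in condition 1 and use Lemma A1(a). If it is absent, use Lemma A1(f).

Hence $p\in\operatorname{Pa}(z)$ by Lemma A2. Appending the edge to the path in condition 2 now shows that $p\in N(x,z)$. Apply Lemma B1 to $M[V_z^-]$ with $W=N(x,z)\cup\{x\}$. ∎

### B.2 Proof of Theorem 2

Write $K=M[V_z]$ and $K'=M[V_z^-]$. By (F3), anterior relations agree in all the marginals used below.

**Case 1: the pair is $\{x,z\}$, with $x\in\operatorname{Pa}(z)$.**

Let $A=\operatorname{Ant}_K(x,z)$. Let $Y$ consist of the vertices outside $A$ that lie on collider paths of $K$ between $x$ and $z$. These vertices are anchored. The anterior set $\Omega=V_z\setminus\operatorname{Post}(Y)$ contains $A$.

By (F2), every collider path between $x$ and $z$ meets $Y$, so none lies inside $\Omega$. By Lemma A2, every vertex joined to $z$ by a collider path inside $\Omega$ therefore belongs to $\operatorname{Pa}(z)\setminus(\operatorname{Post}(Y)\cup\{x\})$. This set separates the pair by Lemma A1(d). It occurs in (T1) by Lemma B2.

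In the remaining cases, the pair $\{x,y\}$ is adjacent in $K'$ but not in $K$. Put $A=\operatorname{Ant}_K(x,y)$. By Lemma A1(f), $z\in A$, and collider paths of $K$ inside $A$ join $z$ to both $x$ and $y$. By Lemma A2, $x,y\in\operatorname{Pa}(z)$, and $x$ and $y$ are adjacent in $D$.

**Case 2: at least one of $x,y$ is pointed in $K$.**

Name the vertices so that $y$ is pointed and $y\notin\operatorname{Ant}(x)$. This is possible: if a pointed member of the pair is anterior to the other, then the other is pointed and is not anterior to the first.

By Lemma A1(b), the collider path $\pi$ from $z$ to $y$ inside $A$ ends into $y$. Also $K'$ contains $x\mathbin{*\!\!\to}y$. So $y$ is anchored for $x\to z$.

Let $Y$ consist of $y$ and all vertices outside $A$ that lie on collider paths of $K$ of the form
$$x\mathbin{*\!\!\to}q_1\leftrightarrow\dots\leftrightarrow q_k\leftrightarrow y.\tag{1}$$
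We check that every $q_j\ne z$ on such a path is anchored.

- Follow $\pi$ and then (1) backwards to $q_j$. By Lemma A1(a), this gives condition 1. It also gives $q_j\in\operatorname{Pa}(z)$, by Lemma A2.
- If $z$ is not among $q_1,\dots,q_{j-1}$, the initial segment of (1) gives condition 2. Otherwise use the path $x\mathbin{*\!\!\to}y\leftrightarrow q_k\leftrightarrow\dots\leftrightarrow q_j$ of $K'$.

Since $z\in A$, all members of $Y$ are anchored.

By Lemma A1(b), $\operatorname{Post}(Y)\cap A=\{y\}$. Hence
$$\Omega=(V_z\setminus\operatorname{Post}(Y))\cup\{y\}=(V_z\setminus\operatorname{Post}(Y))\cup A$$
is anterior in $K$.

Consider a collider path inside $\Omega$ from $y$ to some $v$. Its first edge is into $y$, since otherwise its second vertex would lie in $\operatorname{Post}(Y)\setminus\{y\}$. We cannot have $v=x$: the path would have the form (1), and by (F2) it would meet $Y\setminus\{y\}$. If $v\ne z$, joining the path to $\pi$ shows that $v\in\operatorname{Pa}(z)$.

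By Lemma A1(d), the set
$$\bigl(\operatorname{Pa}(z)\setminus(\operatorname{Post}(Y)\cup\{x\})\bigr)\cup\{z\}$$
separates $x$ and $y$. By Lemma B2, it equals $S(x,z,F)\cup\{z\}$ for some $F$ containing $y$. So it occurs in (T2).

**Case 3: neither $x$ nor $y$ is pointed in $K$.**

Name the vertices so that $x\to y$ in $D$. By Lemma A1(e), no vertex of $A$ is pointed, so $K$ induces an undirected graph on $A$. Since $z\in A$, this case arises only if $K$, and hence $M$, has an undirected edge. Put $T=A\cap C(x,y)$, which contains $z$.

*Step 1: $x$ and $y$ are nonadjacent in $L=K[V_y\cup T]$.* Take a path of $K$ from $x$ to $y$ inside $A$, and let $t$ be its earliest interior vertex. Suppose $t>y$. The subpath from $x$ to $t$ has no colliders and no interior vertex in $V_t$. It is thus open given $V_t\setminus\{x,t\}$, which forces $x\in\operatorname{Pa}(t)$. Likewise $y\in\operatorname{Pa}(t)$, so $t\in T$.

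Every such path therefore has an interior vertex in $(A\cap V_y)\cup T$. By (F1), this set with $x$ and $y$ removed is a separator.

*Step 2: a listed set separates the pair.* Let $Y$ consist of the interior vertices of all collider paths between $x$ and $y$ in $M[V_y]$. They are anchored for $x\to y$. They are pointed in a marginal of $K$, so they lie outside $A$ by Lemma A1(e). Thus $\Omega=(V_y\cup T)\setminus\operatorname{Post}(Y)$ is anterior in $L$ and contains $\{x,y\}\cup T$.

Consider a collider path of $L$ inside $\Omega$ from $y$ to some $v\notin T$. Vertices of $T$ are unpointed in $L$, so the path avoids $T$ and persists in $M[V_y]$. Hence $v\in\operatorname{Pa}(y)$. Also $v\ne x$, since by Step 1 the path would otherwise have an interior vertex, and that vertex would lie in $Y$.

Lemmas A1(d) and B2 now give $x\perp y\mid S(x,y,F)\cup T$ for some $F\subseteq N(x,y)$. This statement occurs in (T3). ∎

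## Appendix C. Proof of the Lower Bounds

We use a standard adversary argument, as in [1, 5, 19]. Suppose a model $M_0$ has $h$ alternatives, none equivalent to it, and each query distinguishes $M_0$ from at most one of them. Then a correct algorithm must ask at least $h$ queries when the truth is $M_0$.

### C.1 The bound $m$

The $2^m$ spanning subgraphs of $D$ have distinct PAGs, and $D$ is an I-map of each. A binary decision tree that distinguishes them has depth at least $m$.

### C.2 The bound $5^{w/3}$

Choose $x\to z$ such that $N=N(x,z)$ has size $w$. Partition $N$ into the parents $A$ of $x$, the children $B$ of $x$, and the remainder $U$. For each $u\in U$, choose a child $b(u)\in B$.

Let $M_0$ be the spanning subgraph of $D$ with edges
$$a\to x\ \ (a\in A),\qquad x\to b\ \ (b\in B),\qquad u\to b(u)\ \ (u\in U),\qquad v\to z\ \ (v\in N\cup\{x\}).$$
Call $W\subseteq N$ *admissible* if $u\in W\cap U$ implies $b(u)\in W$. For admissible $W$, form $M_W$ from $M_0$ by deleting $x\to z$ and changing every tail at a vertex of $N\setminus W$ to an arrowhead.

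*Each $M_W$ is a MAG.* Anterior sets only shrink, and the new arrowheads are at vertices with no tails. So $M_W$ is ancestral. Every bidirected edge has an end with no tails, and such a vertex cannot be interior to an inducing path. Maximality follows from Lemma A1(c).

*We have $I(D)\subseteq I(M_0)\subseteq I(M_W)$.* The vertex $z$ has no tails in either graph. Deleting it leaves two forests that differ only in marks at leaves. They are equivalent by (F4). Now apply Lemma A3.

*A new statement determines $W$.* A separation statement that holds in $M_W$ but not in $M_0$ must involve $z$. It must also concern two nonadjacent, nonisolated vertices. If $z\in Z$, any two vertices of $N$ are connected through $z$ given $Z$. So the statement has one of two forms:
$$x\perp z\mid Z,\qquad\text{or}\qquad x\perp u_0\mid Z\ \text{ with } u_0\in U,\ z\in Z.$$
In the second form, $b(u_0)\notin W$. Otherwise $b(u_0)\to z$ would open the path $\langle x,b(u_0),u_0\rangle$.

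For $v\in A\cup B$, consider the path $\langle x,v,z\rangle$, extended to $u_0$ in the second form. The vertex $v$ is a noncollider exactly when $v\in W$. Since the path is blocked, $v\in W$ if and only if $v\in Z$.

For $u\in U$ with $b(u)\in W$, we now have $b(u)\in Z$ and, in the second form, $u\ne u_0$. The path $\langle x,b(u),u,z\rangle$, extended in the same way, shows that $u\in W$ if and only if $u\in Z$. Thus
$$W=\bigl(Z\cap(A\cup B)\bigr)\cup\{u\in Z\cap U:b(u)\in Z\}.$$
Each query therefore distinguishes $M_0$ from at most one $M_W$.

*Counting.* Let $k_b$ be the number of $u\in U$ with $b(u)=b$. The number of admissible sets is
$$2^{|A|}\prod_{b\in B}(1+2^{k_b})\ \ge\ 5^{w/3}.$$
Here we use $2>5^{1/3}$ and $1+2^k\ge5^{(k+1)/3}$. The latter is checked directly for $0\le k\le3$. For $k\ge4$ it follows from $2^4>5^{5/3}$.

### C.3 The bound $2^c$

Choose $x\to y$ such that $C=C(x,y)$ has size $c$. Let $M_0$ have only the edges $x\to y$ and $x\to t\leftarrow y$ for $t\in C$. For $T\subseteq C$, form $M_T$ by deleting $x\to y$ and making both edges at each $t\in T$ undirected. This graph is ancestral and has no bidirected edges, so it is a MAG.

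In all these graphs, two vertices of $C$ are separated by $Z$ exactly when $x,y\in Z$. In $M_T$, we have $x\perp y\mid Z$ exactly when $Z\cap C=T$. There are no other nonadjacent pairs of nonisolated vertices. Hence $I(D)\subseteq I(M_T)$, and each query distinguishes $M_0$ from at most one of the $2^c$ alternatives.

### C.4 Sparsest I-maps

We need one observation.

> **(★)** A DAG I-map of a MAG $K$ either has more edges than $K$, or has the same skeleton and unshielded colliders as $K$.

Indeed, its skeleton contains that of $K$. Suppose the skeletons agree, and take a set separating the ends of an unshielded triple in the DAG. This set also separates them in $K$. In both graphs, the middle vertex is a collider exactly when it lies outside the set.

For part (a), let $D$ be the graph $M_0$ of C.2 with $N=B$ and $|B|=k$. Then $w=k$. If $b\notin W$ and $b'\in B\setminus\{b\}$, the graph $M_W$ has unshielded colliders $\langle x,b,z\rangle$ and $\langle b,z,b'\rangle$. No DAG has both. Since $D$ has just one more edge than $M_W$, (★) shows that $D$ is a sparsest I-map for each of the $2^k-1$ sets $W\ne B$.

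For part (b), let $D$ be the graph $M_0$ of C.3 with $|C|=k$. Then $w=1$, $c=k$ and $q_0(D)=6k+1$. If $|T|\ge2$, the graph $M_T$ has a chordless four-cycle without colliders, which no DAG has. By (★), $D$ is a sparsest I-map for these $2^k-k-1$ alternatives.

In both parts, $D$ is also a sparsest I-map of $M_0=D$, so the adversary argument applies. This proves Theorem 4. ∎

## Appendix D. Construction of Legal Deletion Chains

Write $G\rightsquigarrow G'$ if a finite sequence of MAGs leads from $G$ to $G'$, with each step either adding one edge or passing to an equivalent graph. By Lemma A3, attaching a sink with a fixed parent set preserves this relation.

Like Chickering [3], we work from a sink of the I-map. The graph $K^+$ below makes that vertex removable in the sense of [1].

**Proposition D1.** *Let $K$ be a MAG on $P$, let $z\in P$, and put $K'=K[P\setminus\{z\}]$. If $\operatorname{Mb}_K(z)\subseteq B\subseteq P\setminus\{z\}$, then $K\rightsquigarrow K'+z_B$.*

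*Proof.* Call an edge of $K'$ *new* if it is absent from $K$. Let $K^+$ be $K$ with all new edges added. By (F3), $K^+$ has the anterior relation of $K$, and its arrowheads respect that relation. The ends of any undirected edge of $K^+$ are mutually anterior in $K$. They are thus unpointed in $K$, and also in $K'$ by Lemma A1(e). So $K^+$ is ancestral.

**Step 1: $K^+$ is maximal and $\operatorname{Mb}_{K^+}(z)\subseteq B$.**

Call a walk a *$z$-walk* if every interior occurrence of a vertex other than $z$ is a collider. By Lemma A1(f), the ends $u,v$ of a new edge are joined in $K$ by a $z$-walk inside $\operatorname{Ant}(u,v)$. If the edge is into $u$, then $u\notin\operatorname{Ant}(v)$, and $u$ is pointed in $K$ by Lemma A1(e). Lemma A1(b) then shows that the walk is into $u$. The same holds for $v$.

Substituting these walks for new edges turns any $z$-walk of $K^+$ inside an anterior set into a $z$-walk of $K$ inside the same set. This has two consequences.

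- **(i)** If distinct $u,v\ne z$ are joined in $K^+$ by a $z$-walk inside $\operatorname{Ant}(u,v)$, they are adjacent in $K^+$. If the substituted walk avoids $z$, use Lemma A1(a) and (F2). Otherwise cut it at its first and last visits to $z$, and use Lemma A1(a) and (f).
- **(ii)** A collider path of $K^+$ from $u$ to $z$ inside an anterior set yields such a path in $K$ inside that set. To see this, cut the substituted walk at its first visit to $z$.

By (i), (ii) and the maximality of $K$, the ends of every inducing path of $K^+$ are adjacent. By (ii), $\operatorname{Mb}_{K^+}(z)\subseteq\operatorname{Mb}_K(z)$.

**Step 2: $K\rightsquigarrow K^+$.**

Add the new edges $uv$ in nonincreasing order of $|\operatorname{Ant}(u,v)|$. Every intermediate graph is ancestral and has the same anterior relation.

Suppose one of them has an inducing path between nonadjacent vertices $u$ and $v$. Since $K^+$ is maximal, $uv$ is a new edge not yet added. Since $K$ is maximal, the path uses a new edge $pq$ already added. At least one of $u,v$ differs from both $p$ and $q$. By Lemma A1(c), it is anterior to neither. Thus $\operatorname{Ant}(p,q)\subsetneq\operatorname{Ant}(u,v)$, contrary to the order of additions.

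**Step 3: removing the tails at $z$.**

Form $J$ from $K^+$ by changing every tail at $z$ to an arrowhead. Anterior sets only shrink, and $z$ is now anterior to no other vertex. So $J$ is ancestral. An inducing path of $J$ cannot have $z$ in its interior, so it is also inducing in $K^+$. Hence $J$ is maximal.

A triple changes collider status only if its middle vertex is $z$ and it is a noncollider in $K^+$. For such a triple $\langle u,z,v\rangle$, we have $z\in\operatorname{Ant}(u,v)$ in $K^+$. By (i), the triple is shielded.

Similarly, suppose $z$ is a noncollider on a discriminating path $\langle\theta,q_1,\dots,q_k,z,\gamma\rangle$ of $K^+$. Then this path is a $z$-walk inside $\operatorname{Ant}(\theta,\gamma)$, contrary to (i). By (F4), $J$ is equivalent to $K^+$.

**Step 4: turning spouses of $z$ into parents.**

The graph $J$ has the following properties, which we maintain:

- it is a MAG in which $z$ has no tails;
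- deleting $z$ leaves $K'$;
- $\operatorname{Mb}(z)\subseteq B$.

Let $\Delta$ be the set of other vertices joined to $z$ by a path of bidirected edges. Then $\operatorname{Mb}(z)$ consists of $\Delta$ and the parents, in the current graph, of $\Delta\cup\{z\}$. While $z$ has a spouse, make the first applicable move.

- **(a)** If some $v\in\Delta\setminus\operatorname{Ant}(z)$ is nonadjacent to $z$, choose one that is anterior to no other such vertex. Add $v\leftrightarrow z$.
- **(b)** If some $v\in\operatorname{Mb}(z)$ is nonadjacent to $z$ and has no spouse of $z$ anterior to it, add $v\to z$.
- **(c)** Choose a spouse $s$ of $z$ with no other spouse of $z$ anterior to it. Replace $s\leftrightarrow z$ by $s\to z$.

The choices exist because the anterior relation partially orders the pointed vertices. No move enlarges $\Delta$ or $\operatorname{Mb}(z)$. Only $\operatorname{Ant}(z)$ can change, and it can only grow. It never contains a spouse of $z$, and no unpointed vertex becomes pointed. So the graph stays ancestral.

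*Maximality is preserved.* Suppose that, after a move, an inducing path joins nonadjacent vertices. It cannot have $z$ in its interior. It cannot avoid $z$, because $K'$ is maximal. So it joins $z$ to some $u$.

By Lemma A1(c), $u\in\Delta\setminus\operatorname{Ant}(z)$. Hence $u$ was eligible under (a), and the move was of type (a). That move leaves the anterior relation unchanged, so the path must begin with the added edge $z\leftrightarrow v$. Lemma A1(c) gives $v\in\operatorname{Ant}(u)$, contrary to the choice of $v$.

*Move (c) preserves equivalence.* Since (b) does not apply, $z$ is adjacent to every vertex of $\operatorname{Mb}(z)\cap\operatorname{Ant}(z)$ and to every parent of $s$. Since (a) does not apply either, $z$ is adjacent to all of $\Delta$.

Only triples $\langle p,s,z\rangle$ with $p\mathbin{*\!\!\to}s$ change status. Such a $p$ is a parent of $s$ or lies in $\Delta$, so the triple is shielded.

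Since $z$ has no children, a discriminating path for $s$ through such a triple would have the form
$$\theta\mathbin{*\!\!\to}q_1\leftrightarrow\dots\leftrightarrow q_k\leftrightarrow s\leftrightarrow z,\qquad\text{with each } q_i\to z.$$
Then $\theta$ lies in $\Delta$ or in $\operatorname{Mb}(z)\cap\operatorname{Ant}(z)$. So $\theta$ is adjacent to $z$, a contradiction. Equivalence follows from (F4).

Each move adds an edge or turns a spouse permanently into a parent, so the process terminates. It ends at $K'+z_{B'}$ for some $B'\subseteq B$. Add the remaining parents one at a time. ∎

**Proof of Theorem 6.** By Lemma A2, Proposition D1 applies to $K=M[V_z]$ with $B=\operatorname{Pa}(z)$. Attaching the later vertices gives $M_z\rightsquigarrow M_y$, where $y$ immediately precedes $z$. Concatenating these sequences gives $M\rightsquigarrow D$ through all the working graphs.

Exactly $\ell$ steps add an edge. Each strictly shrinks the set of separation statements, since the graphs are maximal. Reversing the sequence and keeping one graph from each equivalence class gives the chain.

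If $M$ has no undirected edges, neither do its marginals, and the construction introduces none. Any two equivalent MAGs without undirected edges are linked by single mark changes through equivalent MAGs [20, Theorem 3]. Applying this to each equivalence step proves the last assertion. ∎

## Appendix E. A Counterexample for Star-FCI

We add one vertex $f$ to the standard five-variable example in which a separator needs a nonadjacent vertex [4, 16]. The new vertex makes a sparsest DAG contain the troublesome edge.

**True model.** Let $M$ have the eight edges
$$r\to u,\quad r\to v,\quad u\to y,\quad v\to x,\quad x\to f,\quad u\leftrightarrow x,\quad v\leftrightarrow y,\quad y\leftrightarrow f.$$
It is ancestral. It has no path of three bidirected edges, so it is maximal by Lemma A1(c).

**Initial DAG.** Use the order $r,u,v,x,f,y$, with
$$\operatorname{Pa}(u)=\operatorname{Pa}(v)=\{r\},\quad \operatorname{Pa}(x)=\{r,u,v\},\quad \operatorname{Pa}(f)=\{x\},\quad \operatorname{Pa}(y)=\{r,u,v,x,f\}.$$
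By (F1), $u\perp v\mid r$ and $f\perp\{r,u,v\}\mid x$ hold in $M$. These are the nontrivial ordered local Markov statements of $D$. So $D$ is an I-map of $M$, and it has 11 edges.

**The DAG is sparsest.** The path $v\leftrightarrow y\leftrightarrow f$ has respective parents $r,u,x$. Thus every two vertices of $M$ are joined by a collider path. By Lemma A2, the last vertex $s$ of any DAG I-map has five parents. Deleting $s$ leaves an I-map of $M[V\setminus\{s\}]$, which has at least six edges:

- If $s$ is $r$ or $f$, six edges of $M$ persist in the marginal.
- If $s$ is $u$, $v$ or $x$, five edges persist. The marginal also contains $r\to y$, $r\to x$ or $v\to f$, respectively.
- If $s=y$, the marginal has five edges, with unshielded colliders $r\to u\leftrightarrow x$ and $u\leftrightarrow x\leftarrow v$. No DAG has both, so (★) requires a sixth edge.

Every DAG I-map therefore has at least 11 edges.

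**The run.** Let Star-FCI first visit the pairs $\{r,x\}$ and $\{r,y\}$. It deletes both edges, since $r\perp x\mid v$ and $r\perp y\mid u$. Now $r$ is adjacent to neither $x$ nor $y$.

Every separator of $x$ and $y$ contains $u$ and $v$, because of the paths $x\leftrightarrow u\to y$ and $x\leftarrow v\leftrightarrow y$. It must then contain $r$, because of the path
$$x\leftrightarrow u\leftarrow r\to v\leftrightarrow y.$$
No subset of the current adjacents of $x$ or $y$ contains $r$. The false edge between $x$ and $y$ survives, and the later steps only orient edges. This proves Theorem 1(b). ∎

The remedy in Theorem 1(a) resembles the freezing of adjacency sets in PC-stable [2]. Here they are frozen once, at the initial DAG.
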